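\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sample}}_n}
\newcommand{\Rf}{\mathcal{R}^{\mathrm{free}}_n}
\newcommand{\fh}{f_{\hat\alpha}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}

\title{The Minimax Price of a Non-Vanishing Bandwidth\\ in Gaussian Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
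A kernel density estimator with signed weights can be consistent although its bandwidth does not shrink. We determine how accurate it can be. We consider the Gaussian kernel, squared $L^2(\R^d)$ loss, compactly supported densities of Sobolev smoothness $s>0$, and any bandwidth $\sigma$ bounded away from zero. With the $n$ kernels centered at the sample, the minimax risk is of order $n^{-2s/(2s+d)}+\min\{1,\sigma n^{-1/(2d)}\}^{2s}$. Hence a fixed bandwidth is rate optimal if and only if $s\ge d/2$, and consistency is possible if and only if $\sigma=o(n^{1/(2d)})$. A quadratic program attains this risk, and with its constraint removed it is still consistent for every square-integrable density. If the $n$ centers may be placed freely, $2d$ is replaced by $\max\{d,2\}$, up to a factor $n^{o(1)}$ when $d=2$. For $d\ge2$ a fixed bandwidth then costs nothing at any smoothness, not even in the leading constant. The optimal centers lie on a few analytic curves.
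\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,\dots,X_n\in\R^d$ be independent observations from a density $f$. A weighted kernel density estimator (KDE) is a function
\[
f_\alpha=\sum_{i=1}^n\alpha_i k_\sigma(\cdot,Z_i),
\]
where $k_\sigma$ is a kernel of bandwidth $\sigma$. The classical KDE has $Z_i=X_i$ and $\alpha_i=1/n$, and it needs $\sigma\to0$. Cruz Cort\'es and Scott~\cite{CS} showed that this requirement disappears when the weights are learned and allowed to be negative. Their fixed-bandwidth KDE (fbKDE) is consistent for continuous square-integrable densities with $\sigma$ held constant.

The hope behind that work is that learned weights can take over the job of the bandwidth, which is hard to select. Whether they can depends on how much accuracy is lost, and the rates in~\cite{CS} do not settle this. For radial kernels they assume that $f$ is itself a signed mixture of the kernel. For the box kernel and Lipschitz $f$ they give squared error $n^{-1/(d+1)}$, up to a logarithm, whereas the minimax rate is $n^{-2/(d+2)}$. No lower bounds are given.

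This paper answers the question for the Gaussian kernel, with the error measured on all of $\R^d$. Over densities of smoothness $s$, the best risk of a weighted KDE is of the order of the usual rate $n^{-2s/(2s+d)}$ plus $\min\{1,h_{\min}\}^{2s}$, where the resolution limit $h_{\min}$ depends on where the kernels are centered.

\begin{center}
\begin{tabular}{lll}
\toprule
Centers & $h_{\min}$ & A fixed $\sigma$ is rate optimal iff\\
\midrule
Sample points, perturbed or not & $\sigma n^{-1/(2d)}$ & $s\ge d/2$\\
Free, $d=1$ & $\sigma n^{-1/2}$ & $s\ge1/2$\\
Free, $d=2$ & $\sigma n^{-1/2+o(1)}$ & $s>0$\\
Free, $d\ge3$ & $\sigma n^{-1/d}$ & $s>0$\\
\bottomrule
\end{tabular}
\end{center}

The first line holds because $n$ Gaussians at random points behave like the Hermite functions of degree up to about $n^{1/d}$, whose frequencies reach only $n^{1/(2d)}$. This limits what any weights can achieve. It also prevents overfitting: we show that least squares with no regularization and an arbitrary fixed bandwidth is consistent for every $f\in L^2(\R^d)$.

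The last line is less expected. It says that $n$ translates of one wide Gaussian approximate compactly supported functions on the whole space at the same order as $n$ wavelets. We obtain the centers from holomorphic discs in $\C^d$ whose boundaries almost fill a cube in $\ii\R^d$.

Section~\ref{sec:est} defines the estimators, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} states the results and the lemmas behind them. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Weighted KDEs with non-vanishing bandwidth}\label{sec:est}
Throughout,
\[
k_\sigma(x,z)=(\pi\sigma^2)^{-d/2}\exp(-|x-z|^2/\sigma^2),
\]
and $\norm{\cdot}$ is the norm of $L^2(\R^d)$ with Lebesgue measure. As in~\cite{CS}, the \emph{sample centers} are $Z_i=X_i+\Gamma_i$ with independent perturbations $\Gamma_i$. We allow $\Gamma_i\equiv0$. For a radius $R_n\in(0,\infty]$ put $A_n=\{\alpha\in\R^n:\norm{\alpha}_1\le R_n\}$ and
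\begin{equation}\label{eq:est}
\hat\alpha=\operatorname*{argmin}_{\alpha\in A_n}J_n(\alpha),\qquad
J_n(\alpha)=\norm{f_\alpha}^2-\frac2n\sum_{j=1}^nf_\alpha(X_j).
\end{equation}
Gaussians with distinct centers are linearly independent, so almost surely the minimizer exists and is unique. We call $\fh$ the fbKDE. It differs from the estimator analyzed in~\cite{CS} in two ways. The integral is taken with respect to Lebesgue measure on $\R^d$, as in the experiments of that paper. Also, the terms $k_\sigma(X_i,Z_i)$ are kept in the empirical average instead of being left out. For $R_n=\infty$ and $\Gamma_i\equiv0$, problem~\eqref{eq:est} is the linear system
\begin{equation}\label{eq:linear}
\sum_{j=1}^nk_{\sqrt2\sigma}(X_i,X_j)\,\hat\alpha_j=\frac1n\sum_{j=1}^nk_\sigma(X_i,X_j),\qquad i=1,\dots,n.
\end{equation}

Let $\B$ be the closed unit ball and $\norm{u}_{H^s}^2=\int(1+|\xi|^2)^s|\widehat u(\xi)|^2d\xi$, where $\widehat u$ is the unitary Fourier transform. Fix $s>0$, an even $C^\infty$ density $f_0$ supported in $\B$, and $L>\norm{f_0}_{H^s}$. Let $\cF_s$ be the set of densities supported in $\B$ with $\norm{f}_{H^s}\le L$. We compare three minimax risks
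\[
\cR_n\le\Rf(\sigma)\le\Rs(\sigma),\qquad\text{each of the form}\quad\inf_{\tilde f}\sup_{f\in\cF_s}\E\norm{\tilde f-f}^2 .
\]
For $\cR_n$ the infimum is over all estimators, possibly randomized. For $\Rf$ it is over those that are linear combinations of at most $n$ kernels $k_\sigma(\cdot,z)$, with weights and centers depending on the data in any way. For $\Rs$ the centers must be $Z_1,\dots,Z_n$, and the weights are again arbitrary. It is classical that
\begin{equation}\label{eq:classical}
\cR_n\asymp n^{-2s/(2s+d)} .
\end{equation}
The upper bound is attained by a spectral cut-off, and the lower bound follows from Assouad's lemma applied to perturbations of $f_0$; see~\cite{Tsy,GL}.

\section{Related work}\label{sec:related}
Least-squares weights restricted to the simplex were studied in~\cite{Kim,GH,KS}, and a ridge-penalized system of the type~\eqref{eq:linear} is used in~\cite{Sug}. The closest work is~\cite{CS}, from which we take the question, the $\ell_1$ constraint and the perturbed centers. In other models, Gaussian kernels of fixed width are known to give minimax Sobolev rates under exponentially small regularization. Lin and Brown~\cite{LB} prove this for periodic white noise, and Lin and Reimherr~\cite{LR} for regression on a bounded domain with $s>d/2$, under a condition on the eigenfunctions. Their loss does not see the estimate outside a bounded domain, whereas an estimate of a density must also be small off the support.

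The same distinction appears in approximation theory. On a bounded domain, $N$ Gaussians of fixed width achieve the order $N^{-s/d}$~\cite{Mh96}, with no control outside the domain. On $\R^d$ this order was obtained by Hangelbroek and Ron~\cite{HR} using widths that tend to zero. For a fixed width on $\R^d$, the best order we know of is $N^{-s/(2d)}$, due to Mhaskar~\cite{Mh04,MP}, for a class that also contains functions without compact support. When $d=1$ this cannot be improved, by Erd\'elyi's Bernstein inequality~\cite{Er}. Nielsen~\cite{Ni} recently used coalescing centers on a segment to disprove a proposed Bernstein inequality for $d\ge2$. Theorem~\ref{thm:approx} below doubles the exponent for compactly supported targets when $d\ge2$.

Several of our tools are borrowed. Producing polynomials or Hermite functions from nearby Gaussians is a familiar device~\cite{DF,Mh04,CB}. The proof of Lemma~\ref{lem:nik} combines two observations from quantum optics~\cite{Ro,VS}. Space-filling boundary values of lacunary series go back to Salem and Zygmund~\cite{SZ}, and substituting rapidly growing powers of $z$ is a standard way of building analytic discs~\cite{BS}. What we need beyond this is a disc with real Taylor coefficients and optimal quantitative bounds, and a way to turn it into centers.

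\section{Theoretical properties}\label{sec:results}

\paragraph{Notation}
For a finite set $Y\subset\R^d$, $V_\sigma(Y)$ is the span of $k_\sigma(\cdot,y)$, $y\in Y$. The union of these spaces over $|Y|\le N$ is $G_{N,\sigma}$. We put $V_n=V_\sigma(\{Z_1,\dots,Z_n\})$, $\cC_n=\{f_\alpha:\alpha\in A_n\}$, $\bar\sigma=\max\{1,\sigma\}$ and $d_*=\max\{d,2\}$. Distances between functions are in $L^2(\R^d)$, and $n\ge2$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They may depend on $d,s,L,f_0$, on the numbers $\sigma_0,\kappa$ below and on the law of $\Gamma_1$. Unless $\sigma$ is declared fixed, they do not depend on $\sigma$.

\paragraph{A0} The bandwidth $\sigma=\sigma_n$ is deterministic and $\sigma\ge\sigma_0>0$. This is always assumed.

\paragraph{A1} The $X_i$ are iid with density $f\in L^2(\R^d)$. The $\Gamma_i$ are iid with a law that does not depend on $n$, and are independent of the $X_i$.

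\paragraph{A2} The density $f$ is supported in $\B$, and $\Gamma_1$ has moments of all orders.

\medskip
When a single density outside $\cF_s$ is considered, $L$ denotes a bound for $\norm f$. Under A1, $Z_1$ has a density of norm at most $L$. We never assume that $f$ is bounded above or below.

Two lemmas are used throughout. The first limits how concentrated a Gaussian sum can be.

\begin{lemma}\label{lem:nik}
Every $g\in G_{N,\sigma}$ satisfies $\norm{g}_\infty^2\le C\,(N^{1/d_*}/\sigma)^d\,\norm{g}^2$.
\end{lemma}

The second is an oracle inequality in which $R_n$ does not appear explicitly. We say that a set of functions has \emph{envelope} $M$ if each of its members $g$ satisfies
\begin{equation}\label{eq:env}
|\widehat g(\xi)|\le(1+\norm g)\,\sigma^{d/2}\exp\big(M-\sigma^2|\xi|^2/12\big)\qquad\text{for all }\xi\in\R^d .
\end{equation}

\begin{lemma}\label{lem:oracle}
Assume A1. Let $M\ge1$, and suppose that $\cC_n-\cC_n$ has envelope $M$ with probability at least $1-\delta$. Then
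\[
\E\norm{\fh-f}^2\le2\,\E\dist(f,\cC_n)^2+C\Big(\frac{M^{d/2}}{n\sigma^d}+e^{-2M}+n\delta\Big).
\]
\end{lemma}

\subsection{Consistency without regularization}
\begin{thm}\label{thm:cons}
Assume A1 and let $\sigma$ be fixed. If $R_n\to\infty$, the value $R_n=\infty$ being allowed, then $\E\norm{\fh-f}^2\to0$.
\end{thm}

In particular the solution of~\eqref{eq:linear} is consistent for every square-integrable density on $\R^d$ and every bandwidth. No continuity, tail condition or perturbation is needed. The reason is that random Gaussians, though badly conditioned, are not conditioned badly enough to resolve individual observations.

\begin{lemma}\label{lem:cond}
Under A1, with probability at least $1-n^{-3}$,
\[
\norm{\alpha}_1\le(n\bar\sigma)^{Cn^{1/d}}\norm{f_\alpha}\qquad\text{for all }\alpha\in\R^n .
\]
\end{lemma}

\subsection{Convergence rates for sample centers}
Define the \emph{effective degree} and \emph{effective bandwidth} of the fbKDE by
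\[
m=\min\Big\{n^{1/d},\frac{\log R_n}{\log n}\Big\},\qquad h=\frac{\sigma}{\sqrt m}.
\]

\begin{thm}\label{thm:rate}
Assume A1 and A2, and let $m\ge n^\kappa$ for a fixed $\kappa\in(0,1/d]$. Then
\[
\sup_{f\in\cF_s}\E\norm{\fh-f}^2\lesssim h^{2s}+\frac1{nh^d}.
\]
\end{thm}

This is the risk bound of a classical KDE with bandwidth $h$ and a kernel of infinite order. The next theorem shows that no other weights improve on it.

\begin{thm}\label{thm:sample}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] Uniformly in $n$ and $\sigma\ge\sigma_0$,
\[
\Rs(\sigma)\asymp n^{-2s/(2s+d)}+\min\{1,\sigma n^{-1/(2d)}\}^{2s}.
\]
For $\sigma\le n^{1/(2d)}$ this order is attained by the fbKDE with $\log R_n=(\sigma/\sigma_0)^2n^{2/(2s+d)}\log n$.
\item[(b)] Fix any density $f\in L^2$ supported in $\B$. If $\sigma_nn^{-1/(2d)}\to0$, the fbKDE with $R_n=\infty$ satisfies $\E\norm{\fh-f}^2\to0$. Otherwise there are no weights, even depending on $f$, for which $\norm{f_\alpha-f}\to0$ in probability.
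\end{enumerate}
\end{thm}

For fixed $\sigma$ the optimal rate is thus $n^{-2s/\max\{2s+d,\,2d\}}$. If $s\le d/2$ it is attained by~\eqref{eq:linear}, with no tuning. If $s>d/2$, the classical rate survives even when the bandwidth \emph{grows}, up to the order $n^{1/(2d)-1/(2s+d)}$ and no further.

Both theorems rest on the following pair of lemmas. The first says that $\cC_n$ reaches frequencies of order $1/h$, and the second that it does not go beyond them.

\begin{lemma}\label{lem:reach}
Assume A1, A2 and $m\ge n^\kappa$. With probability at least $1-Ce^{-cn}$, every real $u\in H^s$ supported in $\B$ satisfies $\dist(u,\cC_n)\le Ch^s\norm{u}_{H^s}$.
\end{lemma}

\begin{lemma}\label{lem:env}
Assume A1, A2 and $m\ge n^\kappa$. There is a constant $C_*\ge1$ such that $\cC_n-\cC_n$ has envelope $C_*m$ with probability at least $1-Cn^{-3}$.
\end{lemma}

\subsection{Convergence rates for free centers}
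For $\omega\ge1$ let
\[
q(\omega)=\omega^{d_*}\quad(d\ne2),\qquad q(\omega)=\omega^2\exp\big(C_2\sqrt{\log\omega}\big)\quad(d=2),
\]
where $C_2$ is a large absolute constant.

\begin{thm}\label{thm:approx}
For each $\omega\ge1$ there is a set $Y_\omega\subset\R^d$ of at most $C(d)\,q(\omega)$ points with the following property. For all $s,\rho>0$ and every real $F\in H^s$ supported in $\rho\B$,
\[
\dist\big(F,V_1(Y_\omega)\big)\le C(d,s,\rho)\,\omega^{-s}\norm{F}_{H^s}.
\]
\end{thm}

The centers depend neither on $F$ nor on $s$. For $d\ge3$, $N$ of them give the error $N^{-s/d}$, the order of the Kolmogorov width.

\begin{thm}\label{thm:free}
Let $\lambda_n=1$ if $d\neq2$ and $\lambda_n=\exp(C_2\sqrt{\log n})$ if $d=2$. Uniformly in $n$ and $\sigma\ge\sigma_0$,
\[
n^{-\frac{2s}{2s+d}}+\min\{1,\sigma n^{-1/d_*}\}^{2s}\lesssim\Rf(\sigma)\lesssim n^{-\frac{2s}{2s+d}}+\min\{1,\lambda_n\sigma n^{-1/d_*}\}^{2s}.
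\]
For $d\ne2$ the upper bound is attained by minimizing $J_n$, without constraint, on a deterministic set of at most $n$ centers.
\end{thm}

The idea behind Theorem~\ref{thm:approx} is as follows. For $w\in\C^d$ put
\begin{equation}\label{eq:phi}
E_w(x)=(2/\pi)^{d/4}\exp\big(-|x|^2+2w\cdot x-w\cdot w/2\big),\qquad\varphi_w=e^{-|w|^2/2}E_w,
\end{equation}
with the bilinear dot product. For real $y$, $\varphi_y$ is a multiple of $k_1(\cdot,y)$. For real $\xi$, $\varphi_{\ii\xi}(x)=\varphi_0(x)e^{2\ii\xi\cdot x}$ is a windowed Fourier mode. About $\omega^d$ imaginary centers would therefore resolve all frequencies up to $\omega$. To replace them by real centers, we pass a holomorphic curve through all of them and continue analytically from its real points.

Let $\D$ be the open unit disc. A \emph{real disc} is a continuous map $\gamma:\overline\D\to\C^d$, holomorphic in $\D$, with $\gamma(\bar z)=\overline{\gamma(z)}$. For $z\in\D$ let $\pi_z$ be the Poisson measure on $\partial\D$, and put
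\[
v_z(\gamma)^2=\int|\gamma-\gamma(z)|^2\,d\pi_z=\int|\gamma|^2d\pi_z-|\gamma(z)|^2 .
\]
Then $v_z$ is a seminorm and $v_z(\gamma)\le\sup|\gamma|$. It measures the cost of the continuation.

\begin{lemma}\label{lem:disc}
For each $\omega\ge1$ there are a real disc $\gamma$ and a number $1\le Q\le C(d)q(\omega)$ such that
\begin{enumerate}
\item[(i)] $\gamma$ is $Q$-Lipschitz on $\overline\D$, and $v_z(\gamma)^2\le Q(1-|z|)$ for all $z\in\D$;
\item[(ii)] every point of $\ii[-\omega,\omega]^d$ is within distance $C(d)$ of $\gamma(\partial\D)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lattice}
Let $\omega\ge1$, let $p\ge1$ be an integer, and let $\Xi=p^{-1}\Z^d\cap[-\omega,\omega]^d$. There is a set $Y(\omega,p)\subset\R^d$ of at most $C(d)p^{d+2}q(\omega)$ points such that every sum $\sum_{\xi\in\Xi}c_\xi\varphi_{\ii\xi}$ lies within
\[
C(d)\,p^{d/2}e^{-p^2}\Big(\sum_\xi|c_\xi|^2\Big)^{1/2}
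\]
of the complex span of $\{\varphi_y:y\in Y(\omega,p)\}$.
\end{lemma}

A dyadic frequency decomposition then gives Theorem~\ref{thm:approx}. For a fixed bandwidth, the results also give the ratio of the risks.

\begin{cor}\label{cor:price}
Let $\sigma$ be fixed and assume A1 and A2. The ratio $\Rs(\sigma)/\cR_n$ tends to $1$ if $s>d/2$, stays bounded if $s=d/2$, and tends to infinity if $s<d/2$. For $d=1$ the same is true of $\Rf(\sigma)/\cR_n$. For $d\ge2$, $\Rf(\sigma)/\cR_n\to1$ for every $s>0$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}
With the Gaussian kernel, learned weights can replace a shrinking bandwidth without loss of rate exactly when $s\ge d/2$, if the kernels sit at the sample. For $d\ge2$ the loss below this threshold is due to the centers, and it disappears when they are chosen well.

One gap remains in the rates. For free centers and $d=2$, the bounds differ by the factor $\lambda_n^{2s}=n^{o(1)}$. This matters only when $\sigma$ grows at least like a power of $n$. The results also assume exact arithmetic. The weights are extremely large, and we make no claim about numerical stability. Other kernels and other losses remain to be studied.

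\section{Proofs}\label{sec:proofs}

\subsection{Standard facts}
The map $(Ug)(x)=\sigma^{d/2}g(\sigma x)$ is unitary, and
\begin{equation}\label{eq:U}
Uk_\sigma(\cdot,z)=(2\pi)^{-d/4}\sigma^{-d/2}\varphi_{z/\sigma},\qquad
\widehat g(\xi)=\sigma^{d/2}\widehat{Ug}(\sigma\xi),\qquad
\norm{Ug}_{H^s}\le\bar\sigma^s\norm{g}_{H^s}.
\end{equation}

The function $E_w$ in~\eqref{eq:phi} generates an orthonormal basis of real Hermite functions:
\begin{equation}\label{eq:gen}
E_w=\sum_{\nu\in\mathbb N_0^d}\frac{w^\nu}{\sqrt{\nu!}}H_\nu .
\end{equation}
The component of $E_w$ of degree $|\nu|=j$ has squared norm $|w|^{2j}/j!$, so $\norm{\varphi_w}=1$. We write $\Pi_l$ for the projection onto degrees at most $l$. The operator $\mathcal N=-\Delta/4+|x|^2-d/2$ satisfies $\mathcal NH_\nu=|\nu|H_\nu$. Mehler's formula~\cite{Th} and Bargmann's identity~\cite{Ba} read, in this normalization,
\begin{gather}
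\sum_\nu2^{-|\nu|}|\widehat{H_\nu}(\xi)|^2=(3\pi/2)^{-d/2}e^{-|\xi|^2/6},\label{eq:mehler}\\
\int_{\C^d}|\langle\varphi_w,u\rangle|^2\,dw=\pi^d\norm u^2.\label{eq:barg}
\end{gather}

For a real polynomial $P=\sum p_\nu y^\nu$ put $[P]=\sum|p_\nu|$. Let $B_0$ be a ball or cube centered at the origin, and let $P\neq0$ have degree at most $K$, where $K\ge1$. The Remez inequality of Brudnyi and Ganzburg~\cite{BG} states that $\sup_{B_0}|P|\le(4d\operatorname{vol}B_0/\operatorname{vol}S)^K\sup_S|P|$ for measurable $S\subset B_0$. Together with the standard coefficient bound $[P]\le C^K\sup_{B_0}|P|$, it gives
\begin{equation}\label{eq:remez}
\operatorname{vol}\{y\in B_0:|P(y)|\le t^K[P]\}\le C(B_0)\,t\qquad(t>0).
\end{equation}

\subsection{Oracle inequality}
\begin{proof}[Proof of Lemma~\ref{lem:nik}]
By scaling, take $\sigma=1$. Let $T$ be the integral operator with kernel
\[
T(u,v)=g\big((u+v)/2\big)e^{-|u-v|^2/4}.
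\]
For $g=e^{-|\cdot-y|^2}$ this kernel is $e^{-|u-y|^2/2}e^{-|v-y|^2/2}$. So for $g\in G_{N,1}$ the rank of $T$ is at most $N$. Its Hilbert--Schmidt norm is $(2\pi)^{d/4}\norm g$. If $S_x$ is the unitary operator of reflection about the point $x$, then
\[
\pi^{d/2}|g(x)|=\Big|\int T(u,2x-u)\,du\Big|=|\operatorname{tr}(TS_x)|\le\sqrt N\,(2\pi)^{d/4}\norm g .
\]
This is the claim for $d\ge2$. For $d=1$, Erd\'elyi~\cite{Er} proved that $\norm{g'}\le C\sqrt N\norm g$ for all $g\in G_{N,1}$, and $\norm g_\infty^2\le\norm g\norm{g'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Since $J_n(\hat\alpha)\le J_n(0)=0$, we have $\norm{\fh}^2\le2\norm{\fh}_\infty$. Lemma~\ref{lem:nik} then gives $\norm{\fh}^2\le Cn$. So the event on which the envelope fails contributes at most $Cn\delta$.

Let $f^*$ be the projection of $f$ onto the closed convex set $\cC_n$, and put $g=\fh-f^*$. Let $\mu$ be the empirical measure of the $X_j$ minus their law. The first-order conditions for $\fh$ and $f^*$ are
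\[
\langle\fh,g\rangle\le\frac1n\sum_jg(X_j),\qquad\langle f^*,g\rangle\ge\langle f,g\rangle .
\]
Subtracting, $\norm g^2\le\int g\,d\mu\le\int|\widehat g||\widehat\mu|$. Put $\Omega=\sqrt{48M}/\sigma$. When~\eqref{eq:env} holds,
\begin{equation}\label{eq:tail}
|\widehat g(\xi)|\le(1+\norm g)\,\sigma^{d/2}e^{-M}e^{-\sigma^2|\xi|^2/24}\qquad\text{for }|\xi|>\Omega .
\end{equation}
Hence $\norm g^2\le S_1\norm g+S_2(1+\norm g)$, where
\[
S_1^2=\int_{|\xi|\le\Omega}|\widehat\mu|^2,\qquad S_2=\sigma^{d/2}e^{-M}\int e^{-\sigma^2|\xi|^2/24}|\widehat\mu(\xi)|\,d\xi .
\]
It follows that $\norm g^2\le(S_1+S_2)^2+2S_2$. Since $\E|\widehat\mu(\xi)|^2\le1/n$, we have $\E S_1^2\le C\Omega^d/n$ and $\E S_2^2\le Ce^{-2M}/(n\sigma^d)$. The latter gives $\E S_2\le C(e^{-2M}+1/(n\sigma^d))$. Finally, $\norm{\fh-f}^2\le2\dist(f,\cC_n)^2+2\norm g^2$.
\end{proof}

\subsection{Consistency}
\begin{proof}[Proof of Lemma~\ref{lem:cond}]
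Fix $y_2,\dots,y_n\in\R^d$, and let $\delta(y)$ be the distance from $\varphi_y$ to the span of $\varphi_{y_2},\dots,\varphi_{y_n}$. Suppose that a nonzero real polynomial $P(y)=\sum p_\nu(y-x)^\nu$ vanishes at $y_2,\dots,y_n$. By~\eqref{eq:gen}, the function $u=\sum p_\nu\sqrt{\nu!}\,H_\nu(\cdot-x)$ satisfies $\langle\varphi_y,u\rangle=e^{-|y-x|^2/2}P(y)$. It is therefore orthogonal to the span, and
\begin{equation}\label{eq:dual}
\delta(y)\ge\frac{e^{-|y-x|^2/2}|P(y)|}{\sum|p_\nu|\sqrt{\nu!}} .
\end{equation}

Suppose first that $|x-y_j|_\infty\ge n^2$ for all $j\ge2$. Choose a coordinate $k_j$ attaining this norm, and take
\[
P(y)=\prod_{j\ge2}\Big(1-\frac{(y-x)_{k_j}}{(y_j-x)_{k_j}}\Big).
\]
Then $P(x)=1$ and $\sum|p_\nu|\sqrt{\nu!}\le\sum|p_\nu|n^{|\nu|/2}\le(1+n^{-3/2})^n\le e$. So $\delta(x)\ge1/e$.

The remaining points are covered by $Cn^{2d+1}$ unit cubes. Let $x$ be the center of one of them, and let $K=\lceil dn^{1/d}\rceil$. Since $\binom{K+d}{d}\ge n$, some $P$ of degree at most $K$ with $\sum|p_\nu|=1$ vanishes at $y_2,\dots,y_n$. Let $0<t\le1/e$. By~\eqref{eq:remez} and~\eqref{eq:dual},
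\[
\delta(y)\ge\delta_0:=e^{-d/8}(t/\sqrt K)^K
\]
on this cube, outside a set of volume $Ct$. Altogether, $\{y:\delta(y)<\delta_0\}$ has volume at most $Ctn^{2d+1}$.

Now take $y_j=Z_j/\sigma$. The density of $Z_1/\sigma$ has norm at most $\sigma^{d/2}L$. By independence and Cauchy--Schwarz,
\[
\Pr\big(\delta(Z_1/\sigma)<\delta_0\big)\le\sigma^{d/2}L\,(Ctn^{2d+1})^{1/2}\le n^{-4}\qquad\text{for }t=c\,\bar\sigma^{-d}n^{-2d-9}.
\]
By symmetry, with probability at least $1-n^{-3}$ each $\varphi_{Z_i/\sigma}$ is at distance at least $\delta_0$ from the span of the others. Then $\delta_0\max_i|\alpha_i|\le\norm{\sum\alpha_i\varphi_{Z_i/\sigma}}=(2\pi)^{d/4}\sigma^{d/2}\norm{f_\alpha}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
We have $|\widehat{f_\alpha}(\xi)|\le\norm\alpha_1e^{-\sigma^2|\xi|^2/4}$. By Lemma~\ref{lem:cond}, $V_n$ has envelope $M=Cn^{1/d}\log n$ with probability at least $1-n^{-3}$. Lemma~\ref{lem:oracle} gives
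\[
\E\norm{\fh-f}^2\le2\,\E\dist(f,\cC_n)^2+Cn^{-1/2}(\log n)^{d/2}.
\]
Almost surely the sequence $(Z_i)$ is dense in the support of its law, a set of positive Lebesgue measure. If $u\in L^2$ is orthogonal to every $k_\sigma(\cdot,Z_i)$, then the real-analytic function $z\mapsto\langle u,k_\sigma(\cdot,z)\rangle$ vanishes on that set, and hence everywhere. Taking Fourier transforms gives $u=0$. So finite combinations of the $k_\sigma(\cdot,Z_i)$ are dense in $L^2$. Each of them belongs to $\cC_n$ for large $n$, because $R_n\to\infty$. Thus $\dist(f,\cC_n)\to0$ almost surely. As $\dist(f,\cC_n)\le\norm f$, dominated convergence applies.
\end{proof}

\subsection{Rates for sample centers}
In the next two proofs we may assume that $n$, and hence $m$, is large, by increasing the constant $C$ in the probability bound.

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
If $h\ge1$, use $0\in\cC_n$. So assume $\sigma\le\sqrt m\le\sqrt n$. Let $l=\lfloor c_0m\rfloor$ and $K=2l$, where $c_0\le1/2$ is a small constant.

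\emph{Step 1: the centers control polynomials.} Choose a ball $B_0=\rho_0\B$ with $\Pr(Z_1\in B_0)\ge3/4$. The radius depends only on the law of $\Gamma_1$. By~\eqref{eq:remez} and Cauchy--Schwarz, there is a constant $t\in(0,1)$ such that for each $P\ne0$ of degree at most $K$, one of the two sets $\{z\in B_0:\pm P(z)>t^K[P]\}$ has probability at least $1/4$. These sets form a class of VC dimension at most $\binom{K+d}d\le(3c_0)^dn$. For small $c_0$, the Vapnik--Chervonenkis inequality and Sauer's lemma~\cite{DGL} show that, with probability at least $1-Ce^{-cn}$, all their empirical frequencies are within $1/5$ of their probabilities. On that event,
\begin{equation}\label{eq:norming}
\max_{i:Z_i\in B_0}|P(Z_i)|\ge t^K[P]\qquad\text{whenever }\deg P\le K .
\end{equation}

\emph{Step 2: Hermite approximation.} Let $F=Uu=\sum F_\nu H_\nu$, which is supported in $\sigma_0^{-1}\B$. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on that ball. Let $G$ be the part of $F$ with frequencies $|\xi|\le\sqrt l$, and let $r\ge s/2$ be an integer. Then
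\begin{align*}
\norm{F-\chi G}&=\norm{\chi(F-G)}\le l^{-s/2}\norm F_{H^s},\\
\norm{(I-\Pi_l)(\chi G)}&\le l^{-r}\norm{\mathcal N^r(\chi G)}\le Cl^{-r}\norm G_{H^{2r}}\le Cl^{-s/2}\norm F_{H^s}.
\end{align*}
By~\eqref{eq:U}, $\norm{F-\Pi_lF}\le Ch^s\norm u_{H^s}$.

\emph{Step 3: matching moments.} On polynomials of degree at most $K$, the linear functional $P\mapsto\sum_{|\nu|\le l}p_\nu\sigma^{|\nu|}\sqrt{\nu!}\,F_\nu$ is bounded by $(\sigma\sqrt l)^l\norm u\,[P]$. By~\eqref{eq:norming} and the Hahn--Banach theorem, it equals $P\mapsto\sum\beta_iP(Z_i)$ for some $\beta$ supported on $\{i:Z_i\in B_0\}$ with
\[
\norm\beta_1\le(t^{-2}\sigma\sqrt l)^l\norm u .
\]
By~\eqref{eq:gen}, $W=\sum\beta_iE_{Z_i/\sigma}$ satisfies $\Pi_KW=\Pi_lF$. Using $j!\ge(j/e)^j$, we get for large $l$
\[
\norm{W-\Pi_lF}\le\norm\beta_1\Big(\sum_{j>K}\frac{(\rho_0/\sigma)^{2j}}{j!}\Big)^{1/2}\le\norm\beta_1\Big(\frac{e\rho_0^2}{2l\sigma^2}\Big)^l\le2^{-l}\norm u\le Ch^s\norm u .
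\]
Finally, $W=Uf_\alpha$ with $\alpha_i=(2\pi)^{d/4}\sigma^{d/2}e^{|Z_i|^2/(2\sigma^2)}\beta_i$. Hence
\[
\norm\alpha_1\le Cn^{d/4}(t^{-2}n)^l\norm u\le n^{3l/2}\norm u .
\]
If $\norm u\le n^{l/2}$, this is at most $n^m\le R_n$, so $f_\alpha\in\cC_n$ and the bound follows. The same holds for every $u$ if $R_n=\infty$. For finite $R_n$ the set $\cC_n$ is bounded, and the lemma is accordingly asserted, and used, only for $\norm u\le L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
By A2 and Markov's inequality, $\max_i|Z_i|\le n^{\kappa/8}$ with probability at least $1-Cn^{-3}$. We work on this event and on that of Lemma~\ref{lem:cond}. Let $g=f_\alpha\in\cC_n-\cC_n$. Either $m=n^{1/d}$, or $\norm\alpha_1\le2R_n=2n^m$. In both cases, for a constant $C_1\ge1$,
\[
\norm\alpha_1\le(n\bar\sigma)^{C_1m}(1+\norm g).
\]
Let $G_j$ be the component of $Ug$ of degree $j$, and let $K=\lceil4C_1m/\kappa\rceil$. For $j>K$ we have $j\ge n^\kappa$. So by~\eqref{eq:U} and~\eqref{eq:gen}, for large $n$,
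\[
2^j\norm{G_j}^2\le C\norm\alpha_1^2\Big(\frac{2e\,n^{\kappa/4}}{\sigma^2j}\Big)^j\le C\norm\alpha_1^2\,(n\bar\sigma)^{-\kappa j/2}.
\]
Summing, $\sum_{j\ge0}2^j\norm{G_j}^2\le2^K\norm g^2+C(1+\norm g)^2$. Cauchy--Schwarz and~\eqref{eq:mehler} give
\[
|\widehat{Ug}(\xi)|\le(2^K+C)^{1/2}(1+\norm g)\,e^{-|\xi|^2/12}.
\]
By~\eqref{eq:U} this is~\eqref{eq:env} with $M=C_*m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemmas~\ref{lem:oracle}, \ref{lem:reach} and~\ref{lem:env} bound the risk by a constant times
\[
h^{2s}+e^{-cn}+\frac1{nh^d}+e^{-2m}+n^{-2}.
\]
Now $e^{-2m}\lesssim m^{-s}\lesssim h^{2s}$, and $h^{2s}+1/(nh^d)\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Upper bounds.} The radius in (a) gives $h=\max\{\sigma n^{-1/(2d)},\sigma_0n^{-1/(2s+d)}\}$. Theorem~\ref{thm:rate} applies with $\kappa=\min\{1/d,2/(2s+d)\}$. For $\sigma>n^{1/(2d)}$ use $\alpha=0$.

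In (b), $m=n^{1/d}$ and $h\to0$. Lemma~\ref{lem:reach} gives $\E\dist(u,V_n)^2\to0$ for each smooth $u$ supported in $\B$, and by density also for $u=f$. By Lemma~\ref{lem:env}, the other terms in Lemma~\ref{lem:oracle} are $O(n^{-1/2})$.

\emph{Lower bounds.} Apply Lemma~\ref{lem:env} with $R_n=\infty$, and put $M=C_*n^{1/d}$ and $\Omega=\sqrt{48M}/\sigma$. With probability at least $1-Cn^{-3}$, \eqref{eq:tail} holds on the linear space $V_n$. By homogeneity, $1+\norm g$ can then be replaced by $\norm g$. Taking for $g$ the projection of $f$ onto $V_n$, we obtain
\begin{equation}\label{eq:lower}
\dist(f,V_n)\ge\norm{\widehat f\,\mathbf 1_{|\xi|>\Omega}}-Ce^{-M}.
\end{equation}

If $\sigma_nn^{-1/(2d)}\not\to0$, then $\Omega$ is bounded along a subsequence. Since $\widehat f$ is analytic and nonzero, the right side of~\eqref{eq:lower} is eventually bounded away from zero along it. This proves (b).

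For (a), let $\tau=\min\{\tau_0,1/(2\Omega)\}$ and
\[
f(x)=f_0(x)\big(1+c_1\tau^s\sin(x_1/\tau)\big).
\]
Since $f_0$ is even and $\norm{f_0\sin(x_1/\tau)}_{H^s}\le C\tau^{-s}$ for $\tau\le1$, we have $f\in\cF_s$ for a small constant $c_1$. The Fourier transform of the perturbation consists of two copies of $\widehat{f_0}$, centered at $\pm(1/\tau,0,\dots,0)$, and $\widehat{f_0}$ decays faster than any power. So for a small constant $\tau_0$,
\[
\norm{\widehat f\,\mathbf 1_{|\xi|>\Omega}}\ge\norm{\widehat f\,\mathbf 1_{|\xi|>1/(2\tau)}}\ge c\tau^s.
\]
As $\tau\gtrsim n^{-1/(2d)}$, the term $e^{-M}$ in~\eqref{eq:lower} is negligible. Hence $\Rs(\sigma)\gtrsim\tau^{2s}\asymp\min\{1,\sigma n^{-1/(2d)}\}^{2s}$ for large $n$. The other term, and the case of bounded $n$, follow from~\eqref{eq:classical}.
\end{proof}

\subsection{Construction of the disc}
In this subsection and the next, constants depend only on $d$ unless stated otherwise. The building block is a holomorphic sawtooth.

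\begin{lemma}\label{lem:saw}
For $0<\epsilon\le1/10$ there is a scalar real disc $\Psi_\epsilon$ with Lipschitz constant at most $\exp(41\epsilon^{-3})$ such that
\[
\Psi_\epsilon(e^{\ii\theta})=\ii\psi_\epsilon(\theta)\qquad\text{for }|\theta|\le\pi-\epsilon,
\]
where $\psi_\epsilon$ is real, $\psi_\epsilon(0)=0$ and $1-\epsilon\le\psi_\epsilon'\le1$.
\end{lemma}

\begin{proof}
Let
\[
u(z)=1+2\sum_{j\ge1}\Big(\frac{\sin(j\epsilon/2)}{j\epsilon/2}\Big)^2(-z)^j .
\]
For $0\le\theta\le2\pi$, $\operatorname{Re}u(e^{\ii\theta})$ is the Fourier series of the tent function $(2\pi/\epsilon)(1-|\theta-\pi|/\epsilon)_+$. So $u$ is purely imaginary on the arc $|\theta|\le\pi-\epsilon$, and $|u|\le u(-1)=2\pi/\epsilon$ on $\overline\D$. The function $W=\exp\big((u^2-1)\log(1/\epsilon)\big)$ satisfies $W(0)=1$, $0<W\le\epsilon$ on the arc, and $|W|\le\exp(40\epsilon^{-3})$. Put
\[
\Psi_\epsilon(z)=\int_1^z\frac{1-W(\zeta)}{\zeta}\,d\zeta .
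\]
The integrand is holomorphic in $\D$, has real Taylor coefficients, and is bounded by $1+\sup|W|$ by the maximum principle. On the arc, $\psi_\epsilon'(\theta)=1-W(e^{\ii\theta})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We may assume that $\omega$ exceeds a large constant.

\emph{Step 1: the disc.} Choose scales $\ell_0<\dots<\ell_J=\omega$ and tolerances $\epsilon_1,\dots,\epsilon_J$ as follows.
\begin{itemize}
\item For $d=1$: $J=1$, $\ell_0=1$ and $\epsilon_1=1/10$.
\item For $d=2$: $J=\lceil\sqrt{\log\omega}\rceil$, $\ell_j=\omega^{j/J}$ and $\epsilon_j=1/10$.
\item For $d\ge3$: $\ell_{j-1}=\ell_j^{3/4}$ and $\epsilon_j=1/(10j^2)$, with $J$ the largest integer for which $\ell_0\ge\ell_*$. Here $\ell_*$ is a large constant. Note that $\ell_j\ge\ell_*^{(4/3)^j}$.
\end{itemize}
Put $b_j=\ell_j/\ell_{j-1}$. In all cases $1\le\ell_0\le C$, the $b_j$ are nondecreasing, $b_j\ge7/\epsilon_j$, and $\epsilon_{j-1}\le4\epsilon_j$. For $1\le j\le J$ and $1\le k\le d$ define
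\[
a_j=\frac{\ell_j}{(1-\epsilon_j)(\pi-2\epsilon_j)}\le\frac{\ell_j}2,\qquad
B_j=\lceil(1+100\epsilon_j)b_j\rceil,\qquad
N_{j,k}=B_j^{k-1}\prod_{j'>j}B_{j'}^d .
\]
The $k$th coordinate of the disc is
\[
\gamma_k(z)=\sum_{j=1}^Ja_j\Psi_{\epsilon_j}\big(z^{N_{j,k}}\big).
\]

\emph{Step 2: property (i).} Put
\[
\Lambda_j=\exp(41\epsilon_j^{-3}),\qquad N_*=\prod_jB_j^d,\qquad\Sigma=\sum_{j,k}a_j\Lambda_j\sqrt{N_{j,k}},\qquad Q=2\Sigma^2+N_* .
\]
The Lipschitz constant of $\gamma$ is at most $\sum a_j\Lambda_jN_{j,k}\le\Sigma\sqrt{N_*}\le Q$. Since
\[
\int|\zeta^N-z^N|^2\,d\pi_z(\zeta)=1-|z|^{2N}\le2N(1-|z|),
\]
we also have $v_z(\gamma)\le\Sigma\sqrt{2(1-|z|)}$. This proves (i).

We now bound $Q$. From $b_j\le B_j\le(1+101\epsilon_j)b_j$ we get
\[
N_*\le\omega^d\prod_j(1+101\epsilon_j)^d,\qquad N_{j,k}\le\frac{N_*\ell_0^d}{b_j\ell_{j-1}^d},\qquad
\Sigma\le C\sqrt{N_*}\,\sum_j\Lambda_j\big(b_j\ell_{j-1}^{2-d}\big)^{1/2}.
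\]
For $d=1$, $N_*\le C\omega$ and the last sum is at most $C\sqrt\omega$. For $d=2$, $N_*\le C^J\omega^2$ and the sum is at most $CJ\omega^{1/(2J)}$. For $d\ge3$, $N_*\le C\omega^d$ because $\sum\epsilon_j$ converges, and the sum is at most $\sum_je^{Cj^6}\ell_j^{-1/4}\le C$ because $\ell_j$ grows doubly exponentially. In each case $Q\le Cq(\omega)$.

\emph{Step 3: property (ii).} Fix $\xi\in[-\omega,\omega]^d$. We add the terms $(j,k)$ of $\gamma(e^{\ii\theta})$ one at a time, in the order $(J,1),\dots,(J,d),(J-1,1),\dots,(1,d)$. The term following $(j,k)$ has frequency $B_jN_{j,k}$. We claim that before the term $(j,k)$ is added, there is a closed interval $I$ of length $(2\pi+2\epsilon_j)/N_{j,k}$ such that for all $\theta\in I$:
\begin{enumerate}
\item[(1)] For each earlier term $(j',k')$, $N_{j',k'}\theta$ is within $\pi-\epsilon_{j'}$ of $2\pi\Z$. Hence the earlier terms add up to $\ii(\xi-r(\theta))$ with $r(\theta)\in\R^d$.
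\item[(2)] $|r_{k'}(\theta)|\le\ell_{j-1}$ for $k'<k$, and $|r_{k'}(\theta)|\le\ell_j$ for $k'\ge k$.
\end{enumerate}
This holds at the start, with $r=\xi$. Suppose it holds before $(j,k)$, and write $N=N_{j,k}$ and $\epsilon=\epsilon_j$.

We first check that $r_k$ varies by at most $\epsilon\ell_{j-1}$ on $I$. If $j=J$ it is constant. Otherwise $d\ge2$. Put $\lambda=121$ if $d=2$ and $\lambda=1$ if $d\ge3$. For every $j'<J$,
\[
\frac{N_{j',k}}{N_{j'+1,k}}=B_{j'}^{k-1}B_{j'+1}^{d-k+1}\ge\lambda b_{j'+1}b_{j'}^{d-1},\qquad\text{so}\qquad
\ell_{j'+1}N_{j'+1,k}\le\frac{\ell_{j'}N_{j',k}}{\lambda b_{j'}^{d-1}} .
\]
The last denominator is at least $2$. By (1) and Lemma~\ref{lem:saw}, on $I$ we have
\[
|r_k'|\le\sum_{j'>j}a_{j'}N_{j',k}\le\ell_{j+1}N_{j+1,k}\le\frac{\ell_{j-1}N}{\lambda b_j^{d-2}} .
\]
Since $|I|\le7/N$ and $\lambda b_j^{d-2}\ge7/\epsilon$, the variation is indeed at most $\epsilon\ell_{j-1}$.

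Let $r^0$ be any value of $r_k$ on $I$. As $|r^0|\le\ell_j$, the choice of $a_j$ gives a $\vartheta$ with $|\vartheta|\le\pi-2\epsilon$ and $a_j\psi_\epsilon(\vartheta)=r^0$. Put
\[
\delta=\frac{(1-\epsilon)\ell_{j-1}}{a_j}=\frac{(1-\epsilon)^2(\pi-2\epsilon)}{b_j}\le\epsilon .
\]
Because $N|I|=2\pi+2\epsilon$, there is $\theta^*$ with $N\theta^*\equiv\vartheta\pmod{2\pi}$ and $I'=[\theta^*-\delta/N,\theta^*+\delta/N]\subset I$. On $I'$, the term $(j,k)$ satisfies the condition in (1), and the new residual in coordinate $k$ is at most $\epsilon\ell_{j-1}+a_j\delta=\ell_{j-1}$. Moreover
\[
B_j\delta\ge\pi(1+100\epsilon)(1-3\epsilon)\ge\pi+4\epsilon .
\]
Thus $|I'|\ge(2\pi+8\epsilon)/(B_jN)$, and $I'$ contains an interval of the length required for the next term. This completes the induction. After the last term we have a $\theta$ with $|\gamma(e^{\ii\theta})-\ii\xi|\le\sqrt d\,\ell_0$.
\end{proof}

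\subsection{From the disc to real centers}
\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Take $\gamma$ and $Q$ from Lemma~\ref{lem:disc}, and let $C_0$ be the constant in (ii).

\emph{Step 1: passing exactly through $\ii\Xi$.} Let $T=\lceil C_1p^dQ\rceil$ with $C_1$ large. Put $r=1-1/T$ and $z_j=re^{2\pi\ii j/T}$ for $0\le j<T$. Call $z_j$ \emph{admissible} for $\xi\in\Xi$ if $|\gamma(z_j)-\ii\xi|\le C_0+2$. By (ii) and the Lipschitz bound, each $\xi$ has at least $T/(\pi Q)-1$ admissible points.

If $z_j$ is admissible for $\xi$, and $z_j$ or $\bar z_j$ is admissible for $\xi'$, then $\xi'$ is within $2C_0+4$ of $\xi$ or of $-\xi$. There are at most $Cp^d$ such $\xi'$. So for large $C_1$ we can choose greedily an admissible non-real point $z(\xi)$ for each $\xi$, in such a way that all the points $z(\xi)$ and $\overline{z(\xi)}$ are distinct.

Put $w_j=\ii\xi-\gamma(z_j)$ if $z_j=z(\xi)$. Assign the conjugate vector to the conjugate point, and put $w_j=0$ at the remaining points. Define
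\[
\eta(z)=\sum_jw_jD_T(z/z_j)^2,\qquad D_T(z)=\frac1T\sum_{l=0}^{T-1}z^l .
\]
Then $\eta$ is a real disc and $\eta(z_j)=w_j$. For $|z|\le1$, the discrete Parseval identity gives
\[
\sum_j|D_T(z/z_j)|^2=\frac1T\sum_{l<T}|z/r|^{2l}\le16 ,
\]
so $|\eta|\le C$. The real disc $\tilde\gamma=\gamma+\eta$ therefore satisfies
\begin{equation}\label{eq:hit}
\tilde\gamma(z(\xi))=\ii\xi,\qquad v_{z(\xi)}(\tilde\gamma)\le\sqrt{Q/T}+C\le C\qquad(\xi\in\Xi).
\end{equation}

\emph{Step 2: the centers.} Let $K=6p^2T$, take distinct $t_1,\dots,t_K\in[-1/2,1/2]$, and put
\[
Y(\omega,p)=\{\tilde\gamma(t_1),\dots,\tilde\gamma(t_K)\}.
\]
These points are real, and their number is at most $Cp^{d+2}q(\omega)$. Let $u$ be a complex unit vector orthogonal to all $\varphi_y$, $y\in Y(\omega,p)$. Put
\[
\Phi(w)=\langle E_w,u\rangle,\qquad\Theta(w)=|\langle\varphi_w,u\rangle|^2=|\Phi(w)|^2e^{-|w|^2}.
\]
The function $\Phi$ is entire. By duality and Cauchy--Schwarz, it suffices to prove that
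\begin{equation}\label{eq:goal}
\sum_{\xi\in\Xi}\Theta(\ii\xi)\le Cp^de^{-2p^2}.
\end{equation}

Fix $\xi$, and write $z=z(\xi)$ and $v=v_z(\tilde\gamma)$. For real $|t|\le1/2$,
\[
1-\Big|\frac{z-t}{1-tz}\Big|^2=\frac{(1-|z|^2)(1-t^2)}{|1-tz|^2}\ge\frac1{3T}.
\]
The function $\Phi\circ\tilde\gamma$ vanishes at $t_1,\dots,t_K$. Dividing it by the corresponding Blaschke product and using subharmonicity, we get
\[
\log|\Phi(\ii\xi)|^2\le-\frac K{3T}+\int\log|\Phi\circ\tilde\gamma|^2\,d\pi_z .
\]
Since $\int|\tilde\gamma|^2d\pi_z=|\xi|^2+v^2$, this reads
\[
\log\Theta(\ii\xi)\le-2p^2+v^2+\int\log(\Theta\circ\tilde\gamma)\,d\pi_z .
\]
Let $\Theta^*(w)=\sup_{w'}\Theta(w')e^{-|w'-w|^2}$. The integrand is at most $\log\Theta^*(\ii\xi)+|\tilde\gamma-\ii\xi|^2$, and the second summand has integral $v^2$. By~\eqref{eq:hit},
\begin{equation}\label{eq:local}
\Theta(\ii\xi)\le Ce^{-2p^2}\Theta^*(\ii\xi).
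\end{equation}

For fixed $w'$, the entire function $\zeta\mapsto\Phi(w'+\zeta)e^{-\zeta\cdot\overline{w'}-|w'|^2/2}$ has squared modulus $\Theta(w'+\zeta)e^{|\zeta|^2}$. The sub-mean inequality gives $\Theta(w')\le C\int_{|\zeta|\le1}\Theta(w'+\zeta)\,d\zeta$. Consequently
\[
\Theta^*(w)\le C\int_{\C^d}\Theta(\zeta)e^{-|\zeta-w|^2/2}\,d\zeta .
\]
Summing over $w\in\ii p^{-1}\Z^d$ and using~\eqref{eq:barg}, we find $\sum_\xi\Theta^*(\ii\xi)\le Cp^d$. With~\eqref{eq:local} this proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume that $\omega=2^J$ for an integer $J\ge0$. For $0\le j\le J$ put $\omega_j=2^{-j}\omega$ and $p_j=\lceil2^{j/4}\rceil$, and let $Y_\omega=\bigcup_jY(\omega_j,p_j)$. Since $q(\omega_j)\le2^{-jd_*}q(\omega)$ and $(d+2)/4<d_*$, we have $|Y_\omega|\le Cq(\omega)$.

From here on, constants may depend on $s$ and $\rho$. As $F$ and the $\varphi_y$ are real, it suffices to approximate $F$ from the complex span $V$ of $\{\varphi_y:y\in Y_\omega\}$. Put $G=F/\varphi_0$. Because $F$ is supported in $\rho\B$, $\norm{x^\nu G}_{H^s}\le C_\nu\norm F_{H^s}$ for every $\nu$.

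Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $\B$ and to $0$ outside $2\B$. Define Schwartz functions $G_j$ by
\[
\widehat{G_j}=\big(\chi(\cdot/\omega_j)-\chi(\cdot/\omega_{j+1})\big)\widehat G\quad(j<J),\qquad\widehat{G_J}=\chi\widehat G .
\]
Then $\norm{F-\sum_j\varphi_0G_j}\le C\omega^{-s}\norm F_{H^s}$. Fix an integer $A>\max\{d,4s+4\}$. The multipliers above have derivatives bounded uniformly in $j$, and for $j<J$ they vanish on $|\xi|\le\omega_j/2$. Leibniz's rule and Plancherel's theorem give
\[
W_j:=\norm{(1+|x|)^AG_j}\le C\omega_j^{-s}\norm F_{H^s}.
\]

Fix $j$ and write $p=p_j$. Since $\widehat{G_j}$ is supported in $2\omega_j\B$, Poisson summation gives
\[
G_j^{\mathrm{per}}(x):=\sum_{l\in\Z^d}G_j(x+\pi pl)=\sum_{\xi\in p^{-1}\Z^d,\ |\xi|\le\omega_j}c_\xi e^{2\ii\xi\cdot x}.
\]
The $L^2$ norm of $G_j^{\mathrm{per}}$ over a period cell is at most $CW_j$, because $A>d$. Hence $(\sum|c_\xi|^2)^{1/2}\le Cp^{-d/2}W_j$. Now $\varphi_0G_j^{\mathrm{per}}=\sum c_\xi\varphi_{\ii\xi}$, so Lemma~\ref{lem:lattice} yields $\dist(\varphi_0G_j^{\mathrm{per}},V)\le Ce^{-p^2}W_j$. Also
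\[
\norm{\varphi_0(G_j^{\mathrm{per}}-G_j)}\le W_j\sum_{l\ne0}\sup_x\frac{\varphi_0(x)}{(1+|x+\pi pl|)^A}\le Cp^{-A}W_j .
\]
Therefore $\dist(\varphi_0G_j,V)\le Cp_j^{-A}W_j\le C2^{-j}\omega^{-s}\norm F_{H^s}$. Summing over $j$ finishes the proof.
\end{proof}

\subsection{Rates for free centers}
We use the following consequence of Pythagoras' theorem. If $\tilde f$ is any estimator and $P_V$ is the orthogonal projection onto a closed subspace $V$, then
\begin{equation}\label{eq:project}
\norm{P_V\tilde f-f}^2\le\norm{\tilde f-f}^2+\dist(f,V)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Upper bound.} The zero estimator has risk at most $L^2$, so we may assume that $n$ is large and $\lambda_n\sigma n^{-1/d_*}\le1$. Let $\omega_n=cn^{1/d_*}/\lambda_n$, with $c$ so small that $|Y_\omega|\le n$ for $1\le\omega\le\omega_n$. Theorem~\ref{thm:approx}, applied to $Uf$ with $\rho=1/\sigma_0$, gives
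\[
\dist\big(f,V_\sigma(\sigma Y_\omega)\big)\le C(\sigma/\omega)^s\qquad(f\in\cF_s).
\]
By~\eqref{eq:project},
\begin{equation}\label{eq:freeupper}
\Rf(\sigma)\le\cR_n+C(\sigma/\omega_n)^{2s}.
\end{equation}

For $d\ne2$, take $\omega=\min\{\omega_n,(\sigma/\sigma_0)n^{1/(2s+d)}\}$, and let $(e_l)$ be an orthonormal basis of $V=V_\sigma(\sigma Y_\omega)$. The minimizer of $J_n$ on $V$ is $\sum_l\big(n^{-1}\sum_je_l(X_j)\big)e_l$. Its mean is $P_Vf$. By Lemma~\ref{lem:nik} with $N\le C\omega^{d_*}$, its integrated variance is at most
\[
\frac1n\sup_x\sum_le_l(x)^2=\frac1n\sup_{g\in V,\ \norm g=1}\norm g_\infty^2\le\frac{C(\omega/\sigma)^d}{n}\lesssim n^{-2s/(2s+d)} .
\]
So this estimator attains the upper bound.

\emph{Lower bound.} Let $\tau=\min\{1,c_1\sigma n^{-1/d_*}\}$ and
\[
b=c_2\tau^{s-d/2}f_0(\cdot/\tau),\qquad f_1=(1-\norm b_{L^1})f_0+b .
\]
Then $\norm b_{H^s}\le c_2\norm{f_0}_{H^s}$, so $f_1\in\cF_s$ for small $c_2$. Also $\norm b\asymp\tau^s$ and $\norm b_{L^1}\le C\tau^{d/2}\norm b$. For small $c_1$, Lemma~\ref{lem:nik} shows that every $g\in G_{2n,\sigma}$ satisfies
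\[
|\langle g,b\rangle|\le\norm g_\infty\norm b_{L^1}\le\tfrac12\norm g\norm b ,
\]
and hence $\norm{b-g}\ge\norm b/2$. On the other hand,
\[
\dist(b,G_{2n,\sigma})\le\dist(f_0,G_{n,\sigma})+\dist(f_1,G_{n,\sigma}).
\]
So one of $f_0,f_1$ is at distance at least $\norm b/4$ from all of $G_{n,\sigma}$, and $\Rf(\sigma)\gtrsim\tau^{2s}$. The other term comes from~\eqref{eq:classical}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
By~\eqref{eq:project} and Lemma~\ref{lem:reach} with $R_n=\infty$, we have $\Rs(\sigma)\le\cR_n+Cn^{-s/d}$. By~\eqref{eq:classical}, the last term is $o(\cR_n)$ if $s>d/2$ and $O(\cR_n)$ if $s=d/2$. The same bounds hold for $\Rf\le\Rs$. The ratios diverge in the stated cases by the lower bounds of Theorems~\ref{thm:sample} and~\ref{thm:free}. For $d\ge2$, the last term of~\eqref{eq:freeupper} is $n^{-2s/d+o(1)}=o(\cR_n)$.
\end{proof}

\end{document}
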